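# Minimax Distance-Penalized Search on Graphs Using Quantile Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile search was introduced to balance the number of samples against the distance traveled when locating a threshold on an interval. We determine the optimal balance for noisy binary search on arbitrary graphs. Suppose a sample takes time $\gamma$, a unit of travel takes time $\eta$, and each answer is wrong with probability at most $p<1/2$. Consider graphs with $n$ vertices, all within distance $R$ of the start. As $n\to\infty$ with $\gamma\ln n/(\eta R)$ fixed, we show that the minimax expected search time is

$$
(1+o(1))\min_{p<1/m<1/2}\left[\frac{\gamma\ln n}{\mathrm{KL}(p\,\|\,1/m)}+\eta R\,\frac{m}{m-2}\right].
$$

A quantile search with a fixed parameter $m$ attains this value, with a nonasymptotic guarantee for every weighted graph and every target. The matching lower bound holds for all randomized algorithms, even on unweighted graphs. It also shows that noise can increase travel by the factor $1/(1-2p)$ however many samples are taken.

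## I. Introduction

A mobile sensor pays for each measurement and for the trip to the place where it is taken. Lipor, Wong, Scavia, Kerkez and Balzano [1] met this problem while mapping low-oxygen water in Lake Erie. For a threshold on an interval they proposed *quantile search*, which samples a fraction $1/m$ of the way into the remaining uncertainty. They computed its expected travel without noise and left the noisy case open. They also suggested that the method might be optimal in some sense, and proposed penalizing distance in graph-based search.

Consider a vehicle looking for a source in a network of channels or roads. At any junction it can take an unreliable reading of the direction of the source. If travel is free, about $\ln n/(\ln 2-h(p))$ readings suffice on every graph, where $h$ is the binary entropy [2]–[4]. The algorithms that achieve this repeatedly sample at a weighted median of the graph. Successive medians may be far apart, and the immediate bound on the total travel is $O(R\ln n)$.

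In this paper, we find the exact asymptotic tradeoff between samples and travel in this model. We present a graph version of quantile search and bound its total time under noise (Theorem 1). We prove that no algorithm does better in the worst case (Theorems 2 and 3). For a random target, travel $\sigma R$ requires, and can be achieved with, asymptotically

$$
\frac{\ln n}{\mathrm{KL}\!\left(p\,\middle\|\,\frac{\sigma-1}{2\sigma}\right)}
$$

samples on the hardest instances, for each $\sigma>1/(1-2p)$ (Corollary 2). No number of samples achieves $\sigma<1/(1-2p)$ on all graphs. We also show that travel $O(R)$ suffices to come within any fixed factor $1+\varepsilon$ of the optimal sample count (Corollary 1).

## II. Problem Formulation & Related Work

We use the observation model of [2]. Let $G$ be a known, finite, connected, undirected graph with edge lengths $\ell(f)>0$ and shortest-path distance $d$. The search starts at $X_0$, and $R=\max_x d(X_0,x)$. The target is an unknown vertex $\theta$. For an edge $f=(v,u)$ leaving $v$, define

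$$
A_f=\{x: d(v,x)=\ell(f)+d(u,x)\}.
$$

A sample at the current vertex $v$ returns either "here" or an edge leaving $v$. The answer "here" is correct if $v=\theta$, and the answer $f$ is correct if $\theta\in A_f$. On a path, this is a threshold measurement with an additional answer for equality.

A *responder* is any rule for producing answers such that each answer, conditionally on the past and on $\theta$, is correct with probability at least $1-p$. It may choose adversarially among the correct answers and among the incorrect ones. The number $p\in[0,1/2)$ is known.

A search may be randomized. It takes samples, walks along edges, and succeeds if it stops at $\theta$. If it takes $N$ samples and travels a distance $D$, its total time, as in [1], is

$$
T=\gamma N+\eta D .
$$

For $p<\phi\le 1/2$, let

$$
C(\phi)=\mathrm{KL}(p\,\|\,\phi)=p\ln\frac p\phi+(1-p)\ln\frac{1-p}{1-\phi},
$$

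with $0\ln 0=0$. Set $C(\phi)=0$ for $0\le\phi\le p$, so that $C$ is continuous and nondecreasing. With $\mu=\gamma\ln n/(\eta R)$, we have $T/(\eta R)=\mu N/\ln n+D/R$. We will show that the minimax value of this normalized time tends to

$$
V(\mu)=\inf_{p<\phi<1/2}\left[\frac{\mu}{C(\phi)}+\frac1{1-2\phi}\right]. \tag{1}
$$

Note that $V(\mu)\downarrow V(0)=1/(1-2p)$ as $\mu\downarrow0$. We write $[M]=\{1,\dots,M\}$.

### A. Related Work

Noisy bisection goes back to Horstein [5] and to Burnashev and Zigangirov [6]. Noiseless search on an interval with both query and travel costs was studied by Hassin and Hotovely [7]. Following [1], the quantile was allowed to vary with time in [8], and the optimal noiseless finite-horizon policy was found in [9]. These optimality results concern the interval, where a fixed quantile can be improved upon.

Emamjomeh-Zadeh, Kempe and Singhal [2] extended noisy binary search to arbitrary graphs and obtained the optimal leading term $\ln n/C(1/2)$. Their analysis was simplified and sharpened in [3], [4], and approximate medians were used in [10]. None of these works charges for travel.

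Several other models involve distance. In [11], moves and queries are analyzed as separate objectives on trees with permanently faulty advice. In [12], an agent pays for travel and reads distance predictions for free. In [13], a query costs a function of its distance from the target. We know of no earlier determination of the tradeoff between samples and travel on general graphs, with or without noise.

We borrow several ideas. The observation that an edge pointing toward most of the weight decreases the average distance is the median lemma of [2]. Tracking the logarithm of the target's weight follows [4]. Our stopping counter is the device of Feige, Raghavan, Peleg and Upfal [14], and our update on moves is a form of exponential weighting [15]. Inequality (9) is a list version of the information-density converse in channel coding [16].

## III. Graph Quantile Search

In this section, we describe *graph quantile search* (GQS). The algorithm maintains a probability vector $\pi$ on the vertices. Let $\phi=1/m$. If an edge $f$ at the current vertex has $\pi(A_f)>1-\phi$, crossing it reduces the $\pi$-average distance by more than $(1-2\phi)\ell(f)$. If there is no such edge, every direction excludes at least a fraction $\phi$ of the weight, so a sample is informative. Roughly, the algorithm moves in the first case and samples in the second.

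The target and responder are adversarial, so $\pi$ cannot be a Bayesian posterior. We update it after moves as well as after samples, raising the weight of the vertices that a move did not approach.

### A. Description of the Algorithm

Fix $\gamma,\eta>0$ and $\phi=1/m\in(p,1/2)$. Set

$$
\sigma=\frac{m}{m-2},\qquad a=\frac{1-p}{1-\phi},\qquad b=\frac p\phi,\qquad \kappa=\frac{\eta\, C(\phi)}{\gamma},
$$

$$
\alpha=\kappa(\sigma-1),\qquad \beta=\kappa(\sigma+1),\qquad \ell_*=\frac{\ln a}{\alpha}.
$$

Then $b<1<a\le2$, $(1-\phi)a+\phi b=1$, and $(1-\phi)\alpha=\phi\beta$. The weighted arithmetic–geometric mean inequality gives $a^{1-\phi}b^\phi\le1$. Hence, with $\ln 0=-\infty$,

$$
\ln a=\alpha\ell_*\le\beta\ell_*\le-\ln b. \tag{2}
$$

For an edge $f$, let $\psi_f=1-\pi(A_f)$, and define two updates.

- The sample update $\mathsf S_f$ multiplies weights by $a$ on $A_f$ and by $b$ elsewhere.
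- The move update $\mathsf M_f$ multiplies weights by $e^{-\alpha\ell(f)}$ on $A_f$ and by $e^{\beta\ell(f)}$ elsewhere.

Call $f$ *safe* if $\mathsf M_f\pi$ has total weight at most 1. As $\ell(f)\to0$, the threshold on $\psi_f$ for safety tends to $1/m$, which is the quantile rule. Call $f$ *short* if $\ell(f)\le\ell_*$, and *long* otherwise.

> **Algorithm 1: Graph Quantile Search (GQS)**
>
> **Input:** $m,p,\gamma,\eta$, an integer $L\ge1$, a positive probability vector $\pi_0$.
>
> **Initialize:** $v\gets X_0$, $\pi\gets\pi_0$, $c\gets0$.
>
> **While** $c<L$, perform the first applicable step and then normalize $\pi$:
>
> 1. If $c>0$, sample at $v$. Add 1 to $c$ if the answer is "here", and subtract 1 otherwise.
> 2. If some edge $f$ leaving $v$ is safe, cross it and set $\pi\gets\mathsf M_f\pi$.
> 3. Sample at $v$ and act on the answer.
>    - (a) "Here": set $c\gets1$.
>    - (b) A long edge $f$: cross it with probability $\ell_*/\ell(f)$.
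>    - (c) A short edge $f$ with $\psi_f\ge\phi$: set $\pi\gets\mathsf S_f\pi$.
>    - (d) A short edge $f$ with $\psi_f<\phi$: cross it and set $\pi\gets\mathsf M_f\mathsf S_f\pi$.
>
> **Output** $v$.

In step 3(d), either update alone would increase the total weight. The next lemma shows that the two together do not. This is why the edge lengths cause no loss in our bound.

**Lemma 1.** *Before each normalization, the total weight is at most 1.*

*Proof.* Steps 1, 3(a) and 3(b) leave $\pi$ unchanged, and step 2 uses a safe edge. In step 3(c), the total is $a(1-\psi_f)+b\psi_f\le a(1-\phi)+b\phi=1$.

For step 3(d), write $\ell=\ell(f)$. The total is $F(\psi_f)$, where

$$
F(y)=a(1-y)e^{-\alpha\ell}+b\,y\,e^{\beta\ell}.
$$

Let $y_0\in(0,1)$ solve $(1-y_0)e^{-\alpha\ell}+y_0e^{\beta\ell}=1$. Since $f$ is not safe, $y_0<\psi_f<\phi$. As $F$ is affine, it suffices to bound $F(\phi)$ and $F(y_0)$.

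The expression $F(\phi)$ is convex in $\ell$. It equals 1 at $\ell=0$. At $\ell=\ell_*$ it equals $1-\phi+\phi b e^{\beta\ell_*}$, which is at most 1 by (2). Thus $F(\phi)\le1$.

Put $y_1=y_0e^{\beta\ell}>y_0$, so that $1-y_1=(1-y_0)e^{-\alpha\ell}$. Since $(1-\phi)\alpha=\phi\beta$, the function $y^\phi(1-y)^{1-\phi}$ takes the same value at $y_0$ and $y_1$. It is strictly increasing on $[0,\phi]$, so $y_1>\phi$. Therefore $F(y_0)=a(1-y_1)+by_1\le1$. ∎

### B. Sampling Time

**Theorem 1.** *For every graph, target and responder, GQS stops almost surely and satisfies*

$$
\mathbb E[T]\le \gamma\,\frac{\ln(1/\pi_0(\theta))+L\ln2}{C(1/m)}+\eta\,\frac m{m-2}\,d(X_0,\theta). \tag{3}
$$

*Its probability of error is at most $\mathbb E[N]\,\bigl(p/(1-p)\bigr)^L$.*

*Proof.* Let $\chi=1$ when $v=\theta$ and $\chi=-1$ otherwise. With $N$ and $D$ denoting running totals, define

$$
U=\ln\pi(\theta)-\kappa\bigl(D+\sigma d(v,\theta)\bigr)+\chi c\ln a .
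$$

Crossing $f$ changes the second term by $\alpha\ell(f)$ if $\theta\in A_f$, and by at least $-\beta\ell(f)$ otherwise. Moves occur only when $c=0$. Hence crossing $f$ and applying $\mathsf M_f$ never decreases $U$. By Lemma 1, neither does normalization.

We claim that in a step with a sample, $U$ changes by at least $\ln a$ if the answer is correct and by at least $\ln b$ if it is incorrect. In step 3(b), the claim refers to the mean over the algorithm's coin.

- In steps 3(c) and 3(d), these are the changes made by $\mathsf S_f$.
- In step 3(b), the mean change is $\alpha\ell_*$ for a correct answer and at least $-\beta\ell_*$ otherwise. Apply (2).
- In steps 1 and 3(a), a correct answer increases $\chi c$ by 1, and an incorrect one decreases it by at most 1. Apply (2) again.

The conditional mean change in such a step is therefore at least $(1-p)\ln a+p\ln b=C(\phi)$. After any fixed number of steps, $U$ almost surely takes one of finitely many finite values. So $U-C(\phi)N$, held constant after termination, is a submartingale.

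Initially $U=\ln\pi_0(\theta)-\kappa\sigma d(X_0,\theta)$, and always $U\le L\ln2-\kappa D$. Taking expectations after $t$ steps and letting $t\to\infty$, monotone convergence gives

$$
C(\phi)\,\mathbb E[N]+\kappa\,\mathbb E[D]\le \ln\frac1{\pi_0(\theta)}+L\ln2+\kappa\sigma d(X_0,\theta). \tag{4}
$$

Multiplying by $\gamma/C(\phi)$ gives (3). Every step takes a sample or crosses an edge, so the algorithm stops almost surely.

If $p=0$, there are no errors. Otherwise let $\rho=(1-p)/p$. While $c>0$ at a vertex $v\ne\theta$, the counter increases with conditional probability at most $p$, so $\rho^c$ is a supermartingale. From $c=1$, it reaches $L$ before 0 with probability at most $\rho^{1-L}$. The expected number of times step 3(a) occurs at a wrong vertex is at most $p\,\mathbb E[N]$, and $p\rho^{1-L}\le\rho^{-L}$. ∎

The factor $m/(m-2)$ in (3) may be compared with the noiseless interval. There, by [1, Thm. 2], the expected travel is $m/(m-1)$ times the expected distance to a uniform target. As $m\downarrow2$, the sample term in (3) approaches the optimal sample count, which gives the following.

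**Corollary 1.** *Let $0<\varepsilon\le1$. On every graph with $n\ge2$ vertices, GQS can be tuned so that for every target and responder,*

$$
\mathbb E[N]\le(1+\varepsilon)\frac{\ln n+L\ln2}{C(1/2)},\qquad \mathbb E[D]=O(R/\varepsilon^2).
$$

*The implied constant depends only on $p$.*

*Proof.* Take $\pi_0$ uniform and put $I=\ln n+L\ln2$. Choose $\phi$ with $C(\phi)\ge C(1/2)/(1+\varepsilon/3)$ and $\sigma=O(1/\varepsilon)$. Choose the input ratio $\eta/\gamma$ so that $\kappa=\varepsilon I/(3\sigma R)$. Each term on the left of (4) is then at most $(1+\varepsilon/3)I$, and both bounds follow. ∎

## IV. Optimality of Quantile Search

In this section, we show that the constants in Theorem 1 are the best possible.

**Theorem 2.** *Fix $p\in[0,1/2)$, $\mu\ge0$ and $\varepsilon>0$. There is $c_0>0$ such that, for every large $n$, there are a graph with at most $n$ vertices and unit edge lengths, a start, a distribution for $\theta$, and a responder with the following property. Every search, even one that knows the distribution and the responder, satisfies*

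$$
\mathbb P\left(\text{it visits }\theta\text{ while }\ \frac{\mu N}{\ln n}+\frac DR\le V(\mu)-\varepsilon\right)\le n^{-c_0}.
$$

The difficulty is that a search may collect information where it is cheap and then travel with little waste. We prevent this by tying both costs to one number $\psi$. A sample yields $C(\psi)$ nats on average, and a step yields progress at most about $1-2\psi$. The value of $\psi$ rises when progress runs ahead of information and falls when information catches up. The search thus influences its own quantile but must use nearly the same one for both costs.

We first realize this idea on a tree in which targets are sets of vertices. We then convert it to a graph with point targets. Throughout, $V=V(\mu)$.

### A. A Hard Tree

A *goal problem* consists of a finite rooted tree with unit edges, vertex sets $\Gamma_1,\dots,\Gamma_M$ each at distance $R_0$ from the root, and a responder. The index $\theta$ is uniform on $[M]$, and the search starts at the root. A sample outside $\Gamma_\theta$ returns an edge that, with conditional probability at least $1-p$, leads closer to $\Gamma_\theta$.

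**Proposition 1.** *For every $\mu\ge0$ and $\varepsilon>0$, there is a goal problem with $M\ge2$ and $R_0\ge1/\varepsilon$ in which every search satisfies*

$$
\mathbb P\left(\text{it reaches }\Gamma_\theta\text{ while }\ \frac{\mu N}{\ln M}+\frac D{R_0}\le V-\varepsilon\right)\le\varepsilon .
$$

The proof occupies this subsection. We assume $\mu>0$ until its last part.

#### 1) Construction

Fix an even integer $J>4V$ and an integer $K>J$. Let $B$ be a large integer. Asymptotic notation refers to $B\to\infty$ with everything else fixed. Set

$$
M=\lceil e^{(K+2)B}\rceil,\quad R_0=KB^2,\quad \bar N=\Bigl\lceil \frac{V\ln M}\mu\Bigr\rceil,\quad \bar D=\lceil VR_0\rceil,\quad \Lambda=R_0+2\bar D .
$$

Thus $\bar N=O(B)$ and $\bar D,\Lambda=O(B^2)$. For integer $k$, let

$$
g(k)=\frac1J\min\{\max\{k,0\},\,J/2\}.
$$

*Words.* A *symbol* is a triple $(i,s,j)\in[\Lambda]\times\{0,\dots,K-1\}\times[J]$. A *word* is a sequence of at most $\bar N$ symbols. For a nonempty word $w$, denote its last symbol by $(i(w),s(w),j(w))$, and let $w^-$ be $w$ without that symbol. Words will serve both as records of the answers and as edge labels.

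For each $x\in[M]$, each word $w'$ of length less than $\bar N$, and each pair $(i,s)$, take a permutation of $[J]$. These permutations are chosen in Lemma 2. Let $\mathrm{rank}_x(w)$ be the image of $j(w)$ under the permutation belonging to $(x,w^-,i(w),s(w))$.

Starting from $Z_x(\emptyset)=1$ and $r_x(\emptyset)=0$, define recursively

$$
\psi_x(w)=g\bigl(s(w)-r_x(w^-)\bigr),\qquad
Y_x(w)=\begin{cases}-1,&\mathrm{rank}_x(w)\le J\psi_x(w),\\ +1,&\text{otherwise.}\end{cases}
$$

With $\psi=\psi_x(w)$ and $q=\min\{p,\psi\}$, put

$$
Z_x(w)=Z_x(w^-)\cdot\begin{cases}q/\psi,&Y_x(w)=-1,\\ (1-q)/(1-\psi),&Y_x(w)=+1,\end{cases} \tag{5}
$$

$$
r_x(w)=\Bigl\lfloor \frac1B\ln\max_{w'\text{ a prefix of }w}Z_x(w')\Bigr\rfloor .
$$

Prefixes include $\emptyset$ and $w$. The factor in (5) is at most 2, and its average over the $J$ values of $j(w)$ is exactly 1. One may think of $Z_x$ as a likelihood ratio. We call $r_x(w)$ the *level*.

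*Tree.* The vertices at depth $h\le\Lambda$ are the sequences $(w_1,\dots,w_h)$ of nonempty words with $i(w_t)=t$ for each $t$. The edge from $u$ to its child $(u,w)$ has label $w$. Define the *progress* $P_x$ to be 0 at the root and

$$
P_x(u,w)=P_x(u)+\begin{cases}Y_x(w),& s(w)\ge\lfloor P_x(u)/B^2\rfloor,\\ -1,&\text{otherwise.}\end{cases} \tag{6}
$$

We call $\lfloor P_x(u)/B^2\rfloor$ the *stage* of $u$ for $x$. Since $s(w)\le K-1$, progress never exceeds $R_0$. Let $\Gamma_x=\{u:P_x(u)=R_0\}$.

Every non-leaf outside $\Gamma_x$ has a child of greater progress, because $\psi_x\le1/2$. Progress changes by 1 along every edge. By the choice of $\Lambda$, a vertex $u$ of depth at most $\bar D$ is therefore at distance exactly $R_0-P_x(u)$ from $\Gamma_x$. Every edge from $u$ to a child of greater progress leads closer to $\Gamma_x$.

*Responder.* The responder stores a word $W$, initially empty. Consider a sample at $u\notin\Gamma_\theta$. If $u$ is deeper than $\bar D$, or $W$ has length $\bar N$, it answers correctly. Otherwise, let $i$ be the depth of $u$ plus 1. Let $s$ be the maximum of 0 and the stages for $\theta$ of all vertices sampled so far, including $u$. The responder chooses $j\in[J]$ with probability

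$$
\frac{Z_\theta\bigl(W(i,s,j)\bigr)}{J\,Z_\theta(W)}. \tag{7}
$$

It appends $(i,s,j)$ to $W$ and returns the edge to the child labeled by the new word. This word has $Y_\theta=+1$ with probability $1-q\ge1-p$, and the answer is then correct by (6).

#### 2) Choice of the Permutations

Call a vertex $(w_1,\dots,w_h)$ *lucky for $x$* if, for some $0\le h'<h$ and $0\le s<K$,

$$
\sum_{h'<t\le h,\ \ s(w_t)\ge s}\Bigl[Y_x(w_t)-\bigl(1-2\psi_x(w_t)\bigr)\Bigr]\ge B^{7/4}. \tag{8}
$$

**Lemma 2.** *For large $B$, the permutations can be chosen so that:*

*(a) for every word $w$ and integer $0\le r\le K+1$, at most $6Me^{-rB}$ indices $x$ have $r_x(w)\ge r$;*

*(b) every vertex is lucky for at most $6e^B$ indices $x$.*

*Proof.* Choose all permutations independently and uniformly. For fixed $x$ and $w$, the values of $Z_x$ along the prefixes of $w$ form a nonnegative martingale of mean 1. The maximal inequality gives $\mathbb P(r_x(w)\ge r)\le e^{-rB}$.

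Now fix $x$, a vertex, $h'$ and $s$. Reveal the permutations of $x$ in order of the length of their indexing words. The number $\psi_x(w_t)$ is known before the permutation determining $\mathrm{rank}_x(w_t)$ is revealed. Different $t$ use different permutations, since $i(w_t)=t$. In this order, the terms of (8) are martingale differences, each with conditional range of length at most 2. By the Azuma–Hoeffding inequality and a union bound, the vertex is lucky for $x$ with probability at most

$$
\Lambda K\exp\bigl(-B^{7/2}/(2\Lambda)\bigr)=e^{-\Omega(B^{3/2})}\le 1/M .
$$

Different indices $x$ are independent. A sum $X$ of independent Bernoulli variables satisfies $\mathbb P(X\ge y)\le2^{-y}$ whenever $y\ge6\,\mathbb E X$ [17, Thm. 4.4]. So each individual assertion in (a) or (b) fails with probability at most $2^{-6e^B}$. There are $e^{O(B\ln B)}$ words and $e^{O(B^3\ln B)}$ vertices, and a union bound finishes the proof. ∎

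Fix such permutations. The search may know them.

#### 3) What a Search Can Learn

By conditioning on its coins, we may assume the search is deterministic. We may also limit it to $\bar N$ samples and $\bar D$ steps, and halt it on reaching $\Gamma_\theta$. Let $W_t$ be the responder's word after $t$ samples. Write $r_t=r_\theta(W_t)$ and, for $t\ge1$, $s_t=s(W_t)$ and $\psi_t=\psi_\theta(W_t)$. Put $s_0=0$.

Both $r_t$ and $s_t$ are nondecreasing. The level increases by at most 1 per sample. It does not increase when $r_{t-1}\ge s_t$, because then $\psi_t=0$. Hence $r_t\le s_t\le K-1$.

**Lemma 3.** *With probability $1-o(1)$, uniformly over searches, the following hold throughout the run.*

*(i) No visited vertex is lucky for $\theta$.*

*(ii) Whenever exactly $t$ samples have been taken, every edge crossed so far has a label $w$ with $r_\theta(w)\le r_t+1$.*

*(iii) $\left|\ln Z_\theta(W_t)-\sum_{h\le t}C(\psi_h)\right|\le B^{3/4}$.*

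*Proof.* By (7), every word $w$ of length $t$ satisfies $\mathbb P(W_t=w\mid\theta=x)\le J^{-t}Z_x(w)$. The depth of each sample is determined by the earlier answers. The sequence $s_1,\dots,s_t$ is nondecreasing, so it has at most $(t+1)^K$ possible values. Thus at most $(t+1)^KJ^t$ words can occur as $W_t$.

Suppose each word $w$ is assigned a list $\mathcal L(w)\subseteq[M]$ of size at most $y$. Summing over $t$, over the possible words, and over the members of their lists gives

$$
\mathbb P\bigl(\exists t:\ \theta\in\mathcal L(W_t),\ Z_\theta(W_t)\le z\bigr)\le(\bar N+1)^{K+1}\,\frac{yz}{M}. \tag{9}
$$

The word $W_t$ determines the planned walk from the start until sample $t+1$, or until the end if there is no further sample.

For (i), list the indices for which some vertex of this walk is lucky. By Lemma 2(b), we may take $y=6(\bar D+1)e^B$. Since $r_t\le K-1$, we may take $z=e^{KB}$. Then (9) is at most $B^{O(1)}e^{-B}$.

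For (ii), fix $0\le r\le K-1$. List the indices $x$ for which some edge of the walk has a label with $r_x(w)\ge r+2$. By Lemma 2(a), we may take $y=6\bar DMe^{-(r+2)B}$. When $r_t=r$, we have $Z_\theta(W_t)\le z=e^{(r+1)B}$. Again (9) is at most $B^{O(1)}e^{-B}$, and we sum over $r$.

For (iii), condition on $\theta$. By (5) and (7), the increment of $\ln Z_\theta(W_t)$ has conditional mean $C(\psi_t)$. It is almost surely bounded by a constant depending only on $p$. The $L^2$ maximal inequality bounds the failure probability by $O(\bar N/B^{3/2})=o(1)$. ∎

#### 4) Samples and Distance Traveled

Consider a run that satisfies Lemma 3 and reaches $\Gamma_\theta$. Define the *lag* as the largest stage of any vertex visited so far, minus the current level. It starts at 0 and is nonnegative, since $r_t\le s_t$. It rises by 1 when a new stage is reached and falls by 1 when a new level is reached. There are exactly $K$ rises.

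*Cost of a fall from $k$ to $k-1$.* Suppose level $r$ was first reached after $t$ samples and level $r+1$ after $t'$. Then $\ln Z_\theta(W_t)\le rB+\ln2$ and $\ln Z_\theta(W_{t'})\ge(r+1)B$. For $t<h\le t'$, we have $s_h\le r+k$, so $\psi_h\le g(k)$. Lemma 3(iii) gives

$$
(t'-t)\,C(g(k))\ge B-\ln2-2B^{3/4}. \tag{10}
$$

Different falls use disjoint sets of samples.

*Cost of a rise from $k-1$ to $k$.* Suppose stage $s+1$ is first reached at $u$. The current level is $r=s+1-k$. Every edge of the path from the root to $u$ has been crossed. Take the segment of this path from its last vertex of progress $sB^2$ to $u$, and let $n_s$ be its length. Progress on this segment stays in $[sB^2,(s+1)B^2]$. Segments for different $s$ therefore share no edges, and $D\ge\sum_s n_s$.

Every vertex of the segment except $u$ has stage $s$. By (6), an edge labeled $w$ contributes $-1$ to progress if $s(w)<s$, and $Y_\theta(w)$ otherwise. In the second case, Lemma 3(ii) gives

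$$
\psi_\theta(w)\ge g(s-r-1)=g(k-2).
$$

Since $u$ is not lucky,

$$
n_s\bigl(1-2g(k-2)\bigr)\ge B^2-B^{7/4}. \tag{11}
$$

In particular $g(k-2)<1/2$, so the lag never exceeds $J/2+1\le J$. There are therefore at least $K-J$ falls.

*Pairing.* Match each fall from $k$ to $k-1$ with the most recent rise from $k-1$ to $k$. This matching is one-to-one. Put $\psi=g(k)$, so that $g(k-2)\ge\psi-2/J$. By (10), $\psi>p$. By (10) and (11), the pair contributes at least

$$
\frac{1-o(1)}{K+2}\left[\frac\mu{C(\psi)}+\frac1{1-2\psi+4/J}\right]
$$

to $\mu N/\ln M+D/R_0$.

The bracket is at least $(1-4V/J)V$. This is clear if its second term is at least $V$. Otherwise $1-2\psi+4/J>1/V$, which implies

$$
1-2\psi\ge(1-4V/J)(1-2\psi+4/J)>0,
$$

and the claim follows from (1). Summing over the pairs,

$$
\frac{\mu N}{\ln M}+\frac D{R_0}\ge(1-o(1))\,\frac{K-J}{K+2}\Bigl(1-\frac{4V}J\Bigr)V .
$$

Choosing $J$, then $K$, then $B$ large proves Proposition 1 for $\mu>0$.

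#### 5) Free Samples

For $\mu=0$ the number of samples is unlimited, and we use a simpler tree. Put $\psi=\lfloor pJ\rfloor/J$, $M=\lceil e^{2B}\rceil$ and $R_0=B^2$, and define $\bar D$ and $\Lambda$ by the same formulas as before. Take the complete $J$-ary tree of depth $\Lambda$.

Independently for each $x$ and each depth, choose a uniformly random set of $\psi J$ child indices. Edges with these indices decrease $P_x$ by 1, and the others increase it by 1. Let $\Gamma_x=\{P_x=R_0\}$. At a vertex of depth at most $\bar D$ with $P_\theta<R_0$, the responder returns a uniformly random child. This is correct with probability at least $1-\psi\ge1-p$. Elsewhere it answers correctly.

Call a vertex $u$ of depth $h$ lucky for $x$ if $P_x(u)\ge(1-2\psi)h+B^{7/4}$. As in Lemma 2(b), Hoeffding's inequality and a union bound over the $e^{O(B^2)}$ vertices let us fix the choices so that each vertex is lucky for at most $6e^B$ indices.

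Until it reaches $\Gamma_\theta$ or exceeds $\bar D$ steps, the search follows a walk driven by uniform answers, and that walk is independent of $\theta$. It meets a vertex lucky for $\theta$ with probability at most $6(\bar D+1)e^B/M=o(1)$. Otherwise, reaching $\Gamma_\theta$ within $\bar D$ steps requires $D\ge(B^2-B^{7/4})/(1-2\psi)$. Taking $J$ and then $B$ large completes the proof of Proposition 1. ∎

### B. From Goal Sets to a Single Target

*Proof of Theorem 2.* Fix a small $\varepsilon>0$ and take the goal problem of Proposition 1. Let $\Delta$ be the diameter of its tree. Choose integers $H>\Delta+VR_0$ and $Q\ge H/(\varepsilon R_0)$.

*The graph.* We arrange copies of the tree in tiers $1,\dots,kQ$. Each copy in tier $l$ has an *address* in $[M]^{l-1}$. Tier 1 is a single copy, whose root is $X_0$. For each copy in tier $l$ with address $y$, each $x\in[M]$, and each vertex $u\in\Gamma_x$ of that copy, add a *link* as follows.

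- If $Q\nmid l$, the link is one edge from $u$ to the root of a new copy with address $(y,x)$.
- If $Q\mid l$, the link is a new path of length $H$ from $u$ to the root of a copy with address $(y,x)$. This one copy is shared by all links leading to that address.

The copies in tier $kQ+1$ consist only of a root. Identify these vertices with their addresses, and let $\theta=(\theta_1,\dots,\theta_{kQ})$ be uniform among them.

Each block of $Q$ tiers growing from $X_0$ or from a shared root has a size independent of $k$. Hence, for a constant $c_1$, the graph has at most $c_1M^{kQ}$ vertices, and $R\le k(QR_0+Q+H)+c_1$. Take the largest $k$ with $c_1M^{kQ}\le n$. For large $n$,

$$
\ln n\le(1+3\varepsilon)\,kQ\ln M,\qquad R\le(1+3\varepsilon)\,kQR_0 . \tag{12}
$$

*Distances.* Call a copy *on track* if its address is a prefix of $\theta$. Let $h_l$ be the length of the links leaving tier $l$. For a vertex $u$ of an on-track copy in tier $l$, we claim that

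$$
d(u,\theta)=d_{\rm tree}(u,\Gamma_{\theta_l})+h_l+\sum_{l<l'\le kQ}(R_0+h_{l'}). \tag{13}
$$

The right side is the length of a path to $\theta$. Set it to 0 at $\theta$ and interpolate it along the links between on-track copies. It then changes by at most 1 along each edge of this on-track subgraph.

A simple path that leaves the subgraph in tier $l$ can return only in tier $l$. It must first pass through a shared root and cross a link of length $H$. The right side of (13) differs by at most $\Delta<H$ between the two ends of this excursion. So no path is shorter, and (13) holds.

*The responder.* For each tier $l$, run one responder of the goal problem with index $\theta_l$, using independent coins for different tiers. It handles the samples taken outside $\Gamma_{\theta_l}$ in on-track copies of tier $l$. By (13), its answers are correct with probability at least $1-p$. Every other sample receives the first correct answer in a fixed ordering.

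*Phases.* Let $\tau_0=0$, and let $\tau_l$ be the first moment the search visits $\Gamma_{\theta_l}$ in an on-track copy of tier $l$. Phase $l$ runs from $\tau_{l-1}$ to $\tau_l$, with $N_l$ samples and $D_l$ steps. Reaching $\theta$ requires completing all phases in order. Call a phase *cheap* if it is completed with $\mu N_l/\ln M+D_l/R_0\le V-\varepsilon$.

We show that, given $\theta_1,\dots,\theta_{l-1}$ and the history at $\tau_{l-1}$, phase $l$ is cheap with probability at most $\varepsilon$. Let $G_l$ consist of the on-track copies in tier $l$ and everything that grows from them. A path from outside $G_l$ to $\theta$ must pass through the root of one of these copies. By (13), all these roots are at one distance from $\theta$, which does not depend on $\theta$.

Answers outside $G_l$ therefore depend on the target only through $\theta_1,\dots,\theta_{l-1}$. For $l\ge2$, the search is outside $G_l$ up to time $\tau_{l-1}$. Hence $\theta_l$ is conditionally uniform at the start of phase $l$, and the responder of tier $l$ is unused.

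A cheap phase has at most $VR_0<H$ steps. Within this budget, a sample of phase $l$ is taken in one of three places.

1. Outside $G_l$. The answer can be simulated without knowing $\theta_l$.
2. In an on-track copy of tier $l$. The answer comes from the goal problem.
3. On or beyond a link leaving a vertex $u$ of such a copy. The link is off track, since the phase has not ended. The direct route back through $u$ has length at most $VR_0+d(u,\theta)$. Any other simple route crosses a link of length $H$ before returning to tier $l$, so its length is at least $H+d(u,\theta)-\Delta$, which is larger. The answer therefore points back toward $u$ and can again be simulated.

Project these three kinds of positions to the root, to the corresponding tree vertex, and to $u$, respectively. This gives a randomized search for the goal problem with no more samples and no more steps. Proposition 1 proves the claim.

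The number of cheap phases is thus stochastically dominated by a $\mathrm{Binomial}(kQ,\varepsilon)$ variable. By Hoeffding's inequality and (12), it exceeds $2\varepsilon kQ$ with probability at most $e^{-2\varepsilon^2kQ}\le n^{-c_0}$, for some $c_0>0$. Outside this event, a search that reaches $\theta$ has

$$
\frac{\mu N}{\ln n}+\frac DR\ge\frac{(1-2\varepsilon)(V-\varepsilon)}{1+3\varepsilon}.
$$

Rescaling $\varepsilon$ proves the theorem. ∎

### C. The Optimal Tradeoff

Define the minimax normalized time

$$
T_n^*(\mu)=\sup_{G,\,X_0}\ \inf_{\text{search}}\ \sup_{\theta,\ \text{responder}}\ \mathbb E\left[\frac{\mu N}{\ln n}+\frac DR\right].
$$

Here $G$ has between 2 and $n$ vertices, and the search must succeed with probability at least $1-1/\ln n$ for every target and responder.

**Theorem 3.** *For every $p\in[0,1/2)$ and $\mu\ge0$, we have $\lim_{n\to\infty}T_n^*(\mu)=V(\mu)$. For $\mu>0$, GQS with a fixed $m$ attains the limit.*

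*Proof.* Theorem 2 gives $\liminf T_n^*(\mu)\ge V(\mu)$.

For $\mu>0$, the infimum in (1) is attained at some $\phi$. Run GQS with $m=1/\phi$, $\gamma=\mu/\ln n$, $\eta=1/R$, uniform $\pi_0$, and $L=\lceil\sqrt{\ln n}\rceil$. Theorem 1 gives $\mathbb E[T]\le V(\mu)+o(1)$. In particular $\mathbb E[N]=O(\ln n)$, so the error probability is below $1/\ln n$ for large $n$.

Finally, $T_n^*(0)\le T_n^*(\mu)$, and $V(\mu)\to V(0)$ as $\mu\downarrow0$. ∎

Consider the case $\mu=0$. On a path, repeated sampling reveals the right direction, so free samples remove almost all wasted travel. On general graphs, Theorem 3 shows that the factor $1/(1-2p)$ remains.

We can also state the result with separate budgets. Put $\sigma_0=1/(1-2p)$ and, for $\sigma>\sigma_0$,

$$
\nu(\sigma)=1\Big/C\!\left(\frac{\sigma-1}{2\sigma}\right).
$$

An *instance* consists of a graph with at most $n$ vertices, a start, a distribution for $\theta$, and a responder, all known to the search.

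**Corollary 2.** *Fix $\sigma>\sigma_0$. On every instance, some search has error probability $o(1)$ and*

$$
\mathbb E[D]\le(\sigma+o(1))R,\qquad \mathbb E[N]\le(\nu(\sigma)+o(1))\ln n .
$$

*The statement is false if $\nu(\sigma)$ is replaced by any smaller constant. For $\sigma<\sigma_0$, it is false even with no limit on $N$.*

*Proof.* Run GQS with $m=2\sigma/(\sigma-1)$, uniform $\pi_0$ and $L=\lceil\sqrt{\ln n}\rceil$. Each input pair $(\gamma,\eta)$ gives a point $(\mathbb E[N],\mathbb E[D])$. Let $\mathcal U$ be the closure of the set of points that are coordinatewise at least some convex combination of these.

We claim that $\mathcal U$ contains $P=\bigl(\nu(\sigma)(\ln n+L\ln2),\ \sigma R\bigr)$. Otherwise, some linear functional with nonnegative coefficients is smaller at $P$ than its infimum on $\mathcal U$. Since $\mathcal U$ lies in the nonnegative quadrant, we may increase both coefficients slightly and keep this inequality. Using them as $(\gamma,\eta)$ contradicts (3). So a random choice of $(\gamma,\eta)$ meets both budgets. The error bound of Theorem 1 is linear in $\mathbb E[N]$ and remains $o(1)$.

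Conversely, suppose a constant $\nu'$ is achievable on all instances. Theorem 2 gives $\mu\nu'+\sigma\ge V(\mu)$ for every $\mu\ge0$. We show below that $\nu$ is convex with negative derivative. So there is a $\mu>0$ for which $\sigma$ minimizes $y\mapsto\mu\nu(y)+y$. For this $\mu$, we have $V(\mu)=\mu\nu(\sigma)+\sigma$, and hence $\nu'\ge\nu(\sigma)$. The claim for $\sigma<\sigma_0$ is Theorem 2 with $\mu=0$.

It remains to prove convexity. Let $F=1/\nu$, which tends to 0 at $\sigma_0$. Differentiation gives

$$
F'=\frac{(1-2p)(\sigma-\sigma_0)}{\sigma^3-\sigma}>0,\qquad
(\sigma-\sigma_0)\frac{F''}{F'}=1-\sum_{z\in\{-1,0,1\}}\frac{\sigma-\sigma_0}{\sigma-z}.
$$

The last expression is at most 1 and is nonincreasing in $\sigma$. If $F''(\sigma)>0$, then $F'$ increases on $(\sigma_0,\sigma]$. Hence $F\le(\sigma-\sigma_0)F'$, and so $FF''\le(F')^2$. The same inequality is immediate if $F''\le0$. Therefore $(1/F)''=\bigl(2(F')^2-FF''\bigr)/F^3>0$. ∎

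Table I evaluates the tradeoff at a few points.

**Table I.** Optimal number of samples per bit, $\nu(\sigma)\ln 2$.

| Travel factor $\sigma$ | 1.5 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|
| Search parameter $m$ | 6 | 4 | 8/3 | $\to2$ |
| $p=0$ | 3.80 | 2.41 | 1.47 | 1 |
| $p=0.1$ | 38.1 | 9.57 | 3.54 | 1.88 |

## V. Conclusions & Future Work

We have determined the minimax time of noisy binary search on graphs when both samples and travel are charged. The fixed-quantile rule of [1], combined with a weight update for travel, is optimal to leading order at every noise level and every fixed positive ratio of the two costs.

Our lower bound concerns the worst graphs. Their degree is independent of $n$ but very large, and the responder adapts to earlier samples. The constants may be smaller for planar graphs or for graphs with unique shortest paths.

Some questions are not settled here. GQS is a new algorithm, so our analysis does not bound the travel of the particular noisy algorithm in [1]. Theorem 3 treats total time for a worst-case target, while Corollary 2 treats separate budgets on a known instance. We do not know the exact curve when both budgets must hold for every target and responder at once. It is also open whether $V(\mu)$ can be attained without knowing $p$.
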